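# A short proof of the kurtosis eigenfunction theorem for mixtures of two Gaussian processes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper starts from a theorem of Peña, Prieto and Rendón (2014) [3] on mixtures of two Gaussian processes with a common covariance operator. They define a kurtosis operator $K_X$ from an equivariant approximation $R_X$ to the inverse covariance, and show that Fisher's discriminant function $\psi$ is an eigenfunction of $R_XK_X$.

We give a short proof, valid under their hypotheses whenever $K_X\psi$ is defined. It consists of averaging over one explicit reflection, and it also yields the eigenvalue. It needs no whitening, truncation or calculation of fourth moments. We also prove a converse: if $\psi$ is square integrable and $R_X$ is bounded, self-adjoint and positive semidefinite, then invariance of $R_X$ under this reflection is necessary for the conclusion.

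## 1 Introduction

Fisher's discriminant is the best linear projection for separating two Gaussian populations with the same covariance. Although it is defined from the group labels, it can often be recovered from the kurtosis of the unlabelled mixture. For multivariate data, Peña and Prieto (2001) [2] do this with projections of extreme kurtosis, and Peña et al. (2010) [4] with the eigenvectors of a kurtosis matrix.

Tyler et al. (2009) [5] obtain a result of this kind for any two affine equivariant scatter matrices. They whiten and rotate the mixture into a canonical form, deduce from its symmetries that the matrices are block diagonal, and return to the original variables. Becquart et al. (2024) [1, Section 2.2] summarize the argument.

The functional version is Theorem 1 of Peña, Prieto and Rendón (2014) [3]. Its proof adapts that of [5], and is prepared by four lemmas and a corollary on the behavior of the operators under whitening and rotations. Vidal et al. (2024) [7] apply the theorem to near-perfect classification. Vidal (2026) [6, Lemma 3.1] gives a computational derivation for a truncated process standardized by its within-group covariance, in which the whole kurtosis operator is evaluated by Isserlis' formula. That paper also reports an earlier direct calculation by the same author.

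We work with the original process. Let $m$ be the difference of the two mean functions. There is a reflection about the line spanned by $m$ that preserves the law of the centered mixture. Averaging over it shows that $K_X$ sends $\psi$ to a multiple of $m$, and that $R_X$ sends $m$ to a multiple of $\psi$. The theorem follows.

The idea of combining equivariance with a symmetry of the law comes from [5] and [3]. In canonical coordinates our reflection is a change of signs, a standard device for scatter matrices. The simplification comes from using this symmetry alone and writing it in the original coordinates, so that the rest of the argument can be dropped.

Section 2 describes the model and the operator. Section 3 contains the proof and the converse. Section 4 compares the proof with the earlier ones and gives two examples, and Section 5 concludes.

## 2 Description of the model and the kurtosis operator

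### 2.1 A mixture of Gaussian processes

Let $X$ be a mixture, with weights $\alpha\in(0,1)$ and $1-\alpha$, of two Gaussian processes in $L^2[0,1]$ with means $m_1\ne m_2$ and common covariance operator $\Gamma$. As in [3], we write

$$
\Gamma\phi_i=\lambda_i\phi_i,\qquad m=m_1-m_2=\sum_i\nu_i\phi_i ,
$$

where the $\phi_i$ are orthonormal and every $\lambda_i>0$. The index set may be finite or infinite. The centered process is

$$
Z=X-E[X]=\eta m+G,\qquad G=\sum_iG_i\phi_i .
$$

Here $\eta$ equals $1-\alpha$ with probability $\alpha$ and $-\alpha$ otherwise, $G_i\sim N(0,\lambda_i)$, and all these variables are independent.

### 2.2 The kurtosis operator

An approximate inverse covariance is a rule assigning to a process $X$ a linear operator $R_X$ that depends only on the law of $X$. (This dependence is used in [3] when equally distributed processes are given the same operators.) The kurtosis operator is

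$$
K_Xu=E\big[\theta\,\langle Z,u\rangle Z\big],\qquad \theta=\langle Z,R_XZ\rangle. \tag{1}
$$

The hypothesis of [3] is the following equivariance condition, which we require only for invertible maps.

**C1.** If $M$ is linear and invertible and $Y=M(X-E[X])$, then

$$
\langle x,R_Xy\rangle=\langle Mx,R_YMy\rangle .
$$

The calculations in [3] are made on coefficient sequences, which need not be square summable. We allow the same generality. A series $\sum_i u_i\phi_i$ is identified with its coefficients, $\langle x,u\rangle$ means $\sum_i x_iu_i$, and expectations are taken coefficient by coefficient. The operator $R_X$ need not be bounded, symmetric or positive. Its form $\langle x,R_Xy\rangle$ is understood to be defined on a linear space $D$ containing $m$, the $\phi_i$ and almost every path of $Z$.

## 3 Theoretical properties of the kurtosis operator

### 3.1 The optimal discriminant function

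Define

$$
\psi=\sum_i\frac{\nu_i}{\lambda_i}\phi_i,\qquad \delta^2=\langle m,\psi\rangle=\sum_i\frac{\nu_i^2}{\lambda_i}>0 .
$$

The expression $K_X\psi$ has a meaning only if $\delta<\infty$. Indeed, let $\delta_n^2$ be the $n$th partial sum of $\delta^2$. The $n$th partial sum of $\langle Z,\psi\rangle$ is $\eta\delta_n^2+\delta_nN_n$, with $N_n$ standard normal. If $\delta_n\to\infty$, its absolute value tends to infinity in probability, so the series $\langle Z,\psi\rangle$ in (1) diverges almost surely.

From now on, therefore, $\delta<\infty$. Then $\langle G,\psi\rangle$ is a sum of independent centered Gaussian variables with summable variances, and it converges almost surely and in mean square. We may thus restrict $D$ to those $x$ for which $\langle x,\psi\rangle$ converges.

The Cauchy–Schwarz inequality gives $\langle u,m\rangle^2\le\delta^2\sum_i\lambda_iu_i^2$, with equality at $u=\psi$. So $\psi$ maximizes the ratio of between-group to within-group variance: it is Fisher's discriminant function.

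### 3.2 The discriminant as an eigenfunction

For $x\in D$, let

$$
t(x)=\frac{\langle x,\psi\rangle}{\delta^2},\qquad Tx=2t(x)\,m-x .
$$

Since $t(m)=1$, we have $Tm=m$, $t(Tx)=t(x)$ and $T^2=I$. The midpoint of $x$ and $Tx$ is $t(x)m$.

**Lemma 1.** *The processes $TZ$ and $Z$ have the same law.*

**Proof.** We have $E[t(G)G_i]=\nu_i/\delta^2$ and $E[t(G)^2]=1/\delta^2$. Hence

$$
E\big[(2t(G)\nu_i-G_i)(2t(G)\nu_j-G_j)\big]=(4-2-2)\frac{\nu_i\nu_j}{\delta^2}+E[G_iG_j]=E[G_iG_j].
$$

So the centered Gaussian processes $TG$ and $G$ have the same law. Both are independent of $\eta$, and $TZ=\eta m+TG$. $\square$

We can now prove Theorem 1 of [3], together with a formula for the eigenvalue.

**Theorem 1.** *Let $X$ be the mixture of Section 2.1. If C1 holds and $K_X\psi$ is defined, then*

$$
R_XK_X\psi=\tau\psi,\qquad \tau=\langle m,R_Xm\rangle\,E\big[\theta\,t(Z)^2\big].
$$

**Proof.** By Lemma 1 and C1 with $M=I$, we have $R_{TZ}=R_Z=R_X$. So C1 with $M=T$ reads

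$$
\langle Tx,R_XTy\rangle=\langle x,R_Xy\rangle. \tag{2}
$$

Replacing $Z$ by $TZ$ therefore changes neither its law, nor $\theta$, nor $t(Z)$. Averaging gives

$$
K_X\psi=\delta^2E\Big[\theta\,t(Z)\,\frac{Z+TZ}{2}\Big]=\delta^2E\big[\theta\,t(Z)^2\big]\,m .
$$

In the same way, (2) and $Tm=m$ give

$$
\langle x,R_Xm\rangle=\Big\langle\frac{x+Tx}{2},R_Xm\Big\rangle=t(x)\,\langle m,R_Xm\rangle .
$$

Taking $x=\phi_i$ for each $i$ shows that $\delta^2R_Xm=\langle m,R_Xm\rangle\psi$. Now apply $R_X$ to the formula for $K_X\psi$. $\square$

This completes the proof of the main result. Nothing below is needed for it.

### 3.3 A converse

The proof used C1 only through identity (2). For bounded positive operators this identity cannot be weakened. Let $H$ be the closed span of the $\phi_i$.

**Proposition 1.** *Assume that $\psi\in H$. Let $R$ be any bounded, self-adjoint, positive semidefinite operator on $H$, and define $\theta$ and $K$ by (1) with $R$ in place of $R_X$. The following are equivalent:*

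*(a) $R$ satisfies (2);*

*(b) $RK\psi$ is a multiple of $\psi$;*

*(c) $Rm$ is a multiple of $\psi$.*

**Proof.** All the expectations exist because $E\|Z\|^4<\infty$. The proof of Theorem 1 shows that (a) implies (b).

Assume (c). The map $T$ fixes $m$ and equals $-I$ on $\psi^\perp$, and together these span $H$. For $w\in\psi^\perp$ the cross terms $\langle w,Rm\rangle=\langle m,Rw\rangle$ vanish, which gives (a).

Finally, assume (b). We may suppose that $Rm\neq0$, so that $\langle m,Rm\rangle>0$. Write $Z=sm+W$, where

$$
s=t(Z)=\eta+t(G),\qquad W=G-t(G)m\in\psi^\perp .
$$

The pair $(t(G),W)$ is Gaussian and $E[t(G)W]=0$. Thus $s$ and $W$ are independent, and both are centered. Let $C$ be the covariance operator of $W$, and let $w=CRm$, which lies in $\psi^\perp$. From

$$
\theta=s^2\langle m,Rm\rangle+2s\langle W,Rm\rangle+\langle W,RW\rangle
$$

we obtain $E[\theta s^2]\ge E[s^4]\langle m,Rm\rangle>0$ and

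$$
\delta^{-2}K\psi=E[\theta s^2]\,m+2E[s^2]\,w .
$$

By (b),

$$
0=\delta^{-2}\langle w,RK\psi\rangle=E[\theta s^2]\,\langle CRm,Rm\rangle+2E[s^2]\,\langle w,Rw\rangle .
$$

Both terms are nonnegative, so

$$
0=\langle CRm,Rm\rangle=\operatorname{Var}\big\langle G,\;Rm-\delta^{-2}\langle m,Rm\rangle\psi\big\rangle .
$$

Since every $\lambda_i$ is positive, (c) follows. $\square$

## 4 Comparison and examples

### 4.1 The earlier proofs

The table lists the steps of the proof in [3] and what replaces them.

| Step in [3] | Here |
|---|---|
| Whiten, and find the spectrum of the new covariance (Lemma 3, Corollary 1) | Not needed |
| Transport $\theta$ and compute the entries of both kurtosis operators (Lemmas 4 and 5) | Not needed |
| Use all rotations fixing the whitened mean difference (Lemma 6) | One reflection (Lemma 1) |
| Verify that the product of the two operators is equivariant | Two averages |
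| Carry the eigenfunction back to the original process | Not needed |

Compared with [5], we avoid the canonical form, the block decomposition and the return to the original variables. Compared with the moment calculation in [6], we compute only a covariance, and we need no formula for $R_X$.

Avoiding whitening matters in infinite dimension, because there $\Gamma^{-1/2}Z$ almost surely lies outside $L^2$. The reflected process $TZ$ has the law of $Z$ and so stays in $L^2$.

### 4.2 The form of condition C1

In operator notation, C1 says $R_X=M^*R_YM$, and this is how [3] applies it to rotations. The coordinate formula (7) displayed in [3] has the adjoint on the other side. The difference does not affect our proof, because (2) also follows from two instances with symmetric $M$, for which the two readings agree.

To see this, let $L=\Gamma^{-1/2}$, $Y=LZ$ and $\tilde m=Lm$. Let

$$
Uy=2\delta^{-2}\langle y,\tilde m\rangle\tilde m-y ,
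$$

a symmetric orthogonal map that fixes $\tilde m$. Then $UL=LT$, so $UY$ has the law of $Y$. Under either reading, $R_X=LR_YL$ and $R_Y=UR_YU$, whence

$$
\langle Tx,R_XTy\rangle=\langle ULx,R_YULy\rangle=\langle Lx,R_YLy\rangle=\langle x,R_Xy\rangle .
$$

Both instances are among those used in [3].

### 4.3 Two choices of the approximate inverse

Assume that $\psi\in H$, and put $\beta=\alpha(1-\alpha)$. The covariance operator of $X$ is $Su=\Gamma u+\beta\langle m,u\rangle m$, so $S\psi=(1+\beta\delta^2)m$.

**Inversion on a subspace containing $\psi$.** Choose $e_1,\dots,e_p\in H$, orthonormal for the inner product $\langle u,Sv\rangle$, with $e_1$ proportional to $\psi$. Let $Rx=\sum_k\langle x,e_k\rangle e_k$. If $\dim H=p$, this is $S^{-1}$.

For $k\ge2$ we have $\langle m,e_k\rangle=0$, so (c) holds, whatever the dimension of $H$. The variables $z_k=\langle Z,e_k\rangle$ have unit variance. Moreover $z_1$ is a multiple of $s$, and is independent of $z_k=\langle W,e_k\rangle$ for $k\geq2$. Since $\theta=\sum_kz_k^2$ and $\langle m,Rm\rangle s^2=z_1^2$, the eigenvalue is

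$$
\tau=E[z_1^4]+p-1 .
$$

This is the familiar multivariate value: the kurtosis of the discriminant score plus $p-1$.

**Ridge regularization.** Let $R=(S+\varepsilon I)^{-1}$ with $\varepsilon>0$. Condition (c) says that $(1+\beta\delta^2)m+\varepsilon\psi$ is a multiple of $m$. By Proposition 1, $\psi$ is an eigenfunction of $RK$ exactly when $m$ is an eigenfunction of $\Gamma$. So Theorem 1 does not extend to arbitrary approximations of the inverse covariance.

## 5 Conclusions

For a mixture of two Gaussian processes with a common covariance, the eigenfunction theorem of [3] follows from one symmetry of the centered mixture. Under C1 this symmetry makes $K_X\psi$ a multiple of $m$ and $R_Xm$ a multiple of $\psi$. The proof is the same in finite and infinite dimension.

When $\psi$ is square integrable and the approximate inverse is bounded, self-adjoint and positive semidefinite, the conclusion holds if and only if that operator respects the symmetry.
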